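# A SHORT PROOF OF THE KERKYACHARIAN–PICARD BOUND FOR THE CUBIC FUNCTIONAL OF A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on $\mathbb R$ with regularity $0<s<1$, observed through a sample of size $n$. Kerkyacharian and Picard proved that a Haar wavelet estimator of $\int f^3$ has quadratic risk of order at most $n^{-((8s/(1+4s))\wedge1)}$ on balls of $B^s_{2\infty}\cap B^s_{\infty\infty}$. We give a short proof of this theorem. Their estimator is shown to be a combination of three counts of triples of nearby observations. One variance bound, based on positivity, covers all three counts, and the bias is given by an exact formula with two terms. The proof requires only that $f$ lie in a ball of the larger space $L_\infty\cap B^s_{3\infty}$.

*AMS subject classifications.* 62G05, 62G20.
*Key words and phrases.* Cubic functional, minimax rate, Haar basis, histogram, U-statistic.

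## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge3$, be independent observations with Lebesgue density $f$ on $\mathbb R$. We are interested in estimating $\int f^3$ when $f$ has a known, possibly very small, regularity $s$.

For $\int f^2$, Bickel and Ritov (1988) found that the optimal rate is $n^{-1/2}$ if $s\ge1/4$ and $n^{-4s/(1+4s)}$ otherwise. Birgé and Massart (1995) extended the lower bound to smooth integral functionals. The matching upper bound for $\int f^3$ is Theorem 2 of Kerkyacharian and Picard (1996), referred to below as KP. Their proof separates three ranges of $s$, and its three variance lemmas rest on 24 moment computations with Haar coefficients.

The closest later work is that of Tchetgen, Li, Robins and van der Vaart (2008), who treat densities on a cube by a multiscale decomposition with projection kernels. Mukherjee, Tchetgen Tchetgen and Robins (2015) build an adaptive estimator on this construction, and Chaubet and Divol (2025) extend it to trilinear forms on compact manifolds. In the latter version the functional is split into seven pieces, of which four are estimated and three are bounded as bias. These papers go beyond KP in directions that we do not pursue.

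Here we prove the theorem of KP, for their own estimator and their whole range of tuning parameters. The rate, the estimator and the idea of using three resolution levels are theirs. Our contribution is the proof, which has the following features:

1. We never estimate a product of details $f_k-f_j$, where $f_j$ is the average of $f$ over dyadic cells of length $2^{-j}$. We estimate only the quantities $\int f_jf_k^2$, by counting triples of observations.
2. The kernel of such a count is nonnegative, so its variance can be bounded without cancellation, orthogonality or smoothness. Sorting covariances by the number of shared indices goes back to Hoeffding (1948). Bounding them by uncentered moments is customary for collision counts [see, e.g., Goldreich and Ron (2011)].
3. The bias is exactly the sum of two integrals, each handled by Hölder's inequality. All values of $s$ are treated together.
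4. As in KP, the support of $f$ is unrestricted. In addition, $f$ need not be continuous.

Section 2 collects the elementary facts we need. The counts are studied in Section 3, and the main result is stated and proved in Section 4. Section 5 adds a known weight to the functional. The Appendix rewrites the wavelet statistics of KP as counts. No result from the papers above is used in the proofs.

## 2. Dyadic averages and Besov spaces

**2.1. Algebraic properties of dyadic averages.** For an integer $j\ge0$, the *cells of level $j$* are the intervals $[k2^{-j},(k+1)2^{-j})$, $k\in\mathbb Z$. Put $K_j(x,y)=2^j$ if $x$ and $y$ lie in the same cell of level $j$, and $K_j(x,y)=0$ otherwise. For locally integrable $u$, let
$$u_j(x)=\int K_j(x,y)u(y)\,dy .$$
Let $V_j$ be the set of bounded functions which are constant on each cell of level $j$. It is closed under products and increases with $j$. If $f$ is a bounded density, then:

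(i) $f_j$ is a density in $V_j$, and $f_j\le\|f\|_\infty$.

(ii) $\int v\,(f-f_j)=0$ for every $v\in V_j$.

Consequently, for $v\in V_j$,
$$\int v\,(f^2-f_j^2)=\int v\,(f-f_j)^2, \tag{1}$$
$$\int v\,(f^3-f_j^3)=\int v\,(f-f_j)^2(f+2f_j). \tag{2}$$
Indeed, the integrands on the two sides differ by $2vf_j(f-f_j)$ in (1) and by $3vf_j^2(f-f_j)$ in (2), and (ii) applies.

**2.2. Dyadic averages and Besov spaces.** For $0<s<1$ and $1\le p\le\infty$, the seminorm of $B^s_{p\infty}$ is
$$\|u\|_{sp\infty}=\sup_{0<h\le1}h^{-s}\|u(\cdot-h)-u\|_p .$$
Since $|u(x)-u_j(x)|\le2^j\int_{|h|\le2^{-j}}|u(x)-u(x-h)|\,dh$, Minkowski's inequality gives
$$\|u-u_j\|_p\le2\|u\|_{sp\infty}2^{-js}. \tag{3}$$

Let $\mathcal F_s(M)$ be the set of densities with $\|f\|_\infty\le M$ and $\|f\|_{s3\infty}\le M$. Every density satisfies
$$\|f\|_\infty\le1+\|f\|_{s\infty\infty},\qquad \|f\|_{s3\infty}^3\le\|f\|_{s2\infty}^2\|f\|_{s\infty\infty}. \tag{4}$$
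The first inequality follows from $f(x)\le1+\int_0^1|f(x)-f(x-h)|\,dh$, and the second from $\|u\|_3^3\le\|u\|_2^2\|u\|_\infty$.

REMARKS.

1. By (4), the class of KP, defined by $\|f\|_{s2\infty}\le M$ and $\|f\|_{s\infty\infty}\le M$, is contained in $\mathcal F_s(M+1)$. There is no converse inclusion: for $s\le1/3$, the class $\mathcal F_s(2)$ contains the uniform density on $[0,1]$.
2. We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ when $A\lesssim B\lesssim A$. In our conclusions, $C$ depends only on $M$ and on the constants implicit in the choice of levels (7) below.

## 3. Estimation of a mixed functional

Let $S$ be the set of ordered triples $\mathbf i=(i_1,i_2,i_3)$ of distinct elements of $\{1,\dots,n\}$. The U-statistic with kernel $G(x,y,z)$ is the average over $S$ of $G_{\mathbf i}=G(X_{i_1},X_{i_2},X_{i_3})$.

DEFINITION 1. For integers $0\le j\le k$, the *triple count* $U_{j,k}$ is the U-statistic with kernel
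$$G(x,y,z)=K_j(x,y)K_k(y,z).$$

Up to normalization, $U_{j,k}$ is the number of triples lying in one cell of level $j$ whose last two points lie in one cell of level $k$.

THEOREM 1. *If $f$ is a density with $\|f\|_\infty\le M$, and $0\le j\le k$, then*
$$\mathbb E\,U_{j,k}=\int f_jf_k^2,\qquad \operatorname{Var}U_{j,k}\lesssim\frac1n+\frac{2^k}{n^2}+\frac{2^{j+k}}{n^3}. \tag{5}$$

**3.1. Proof of Theorem 1.** Integrating first in $x$ and $z$, we get $\mathbb EG_{\mathbf i}=\int f_jf_kf$. This is at most $M^2$ by (i), and equals $\int f_jf_k^2$ by (ii).

Now fix any $r$ arguments of $G$ and integrate the others against $f$. The result is at most $m_r$, where
$$m_1=M^2,\qquad m_2=M2^k,\qquad m_3=2^{j+k}.$$
For $r=3$ this is clear. For $r=2$, choose a factor containing the free variable. Its integral is at most $M$, and the other factor is at most $2^k$. For $r=1$, at least one of $x$ and $z$ is free. It occurs in a single factor, which we integrate first. We then integrate the other factor in the remaining free variable. Each step contributes at most $M$.

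If $\mathbf i$ and $\mathbf i'$ have no index in common, then $G_{\mathbf i}$ and $G_{\mathbf i'}$ are independent. If they have exactly $r\ge1$ indices in common, then, because $G\ge0$,
$$\operatorname{Cov}(G_{\mathbf i},G_{\mathbf i'})\le\mathbb E\big[G_{\mathbf i}\,\mathbb E(G_{\mathbf i'}\mid X_{i_1},X_{i_2},X_{i_3})\big]\le M^2m_r .$$
The proportion of such pairs in $S\times S$ is $\binom3r\binom{n-3}{3-r}/\binom n3\lesssim n^{-r}$. Hence $\operatorname{Var}U_{j,k}\lesssim\sum_{r=1}^3m_rn^{-r}$. $\square$

## 4. Estimation of the cubic functional

DEFINITION 2. For integers $0\le a\le\min(b,c)$, the *three-level estimator* is
$$\hat T(a,b,c)=U_{b,b}+3\,(U_{a,c}-U_{a,b}). \tag{6}$$

The first term estimates $\int f_b^3$. The second corrects for the oscillation of $f$ between levels $b$ and $c$, weighted by the coarse average $f_a$.

THEOREM 2. *Let $0<s<1$ and $\sigma=s\wedge\frac14$. Suppose that the integers $0\le a\le\min(b,c)$ satisfy*
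$$2^a\sim n,\qquad n^{\frac{3/2-2\sigma}{1+4\sigma}}\lesssim2^b\lesssim n^{\frac{3/2+2\sigma}{1+4\sigma}},\qquad 2^c\sim n^{\frac2{1+4\sigma}}. \tag{7}$$
*Then, for every $f\in\mathcal F_s(M)$,*
$$\mathbb E\Big(\hat T(a,b,c)-\int f^3\Big)^2\lesssim n^{-8\sigma/(1+4\sigma)}=n^{-((8s/(1+4s))\wedge1)}.$$

Such levels always exist: take the integer parts of $\theta\log_2n$ for $\theta=1$, $(3/2+2\sigma)/(1+4\sigma)$ and $2/(1+4\sigma)$.

The estimator of KP is
$$\hat T_{KP}=B^3(j_1)+3M^3(j_1,j_3)\,1_{s<1/4}+T^3(j_1,j_2)\,1_{s<1/12},$$
where $2^{j_1}\sim n$, $2^{j_3}\sim n^{2/(1+4s)}$ and $n^{(3/2-2s)/(1+4s)}\le2^{j_2}\le n^{(3/2+2s)/(1+4s)}$. The wavelet statistics $B^3$, $M^3$ and $T^3$ are recalled in the Appendix. Their definition presupposes $j_1\le j_3$ and $j_1\le j_2$ whenever the corresponding term is present.

COROLLARY (Theorem 2 of KP). *Let $0<s<1$. If $f$ is a density with $\|f\|_{s2\infty}\le M$ and $\|f\|_{s\infty\infty}\le M$, or more generally if $f\in\mathcal F_s(M+1)$, then*
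$$\mathbb E\Big(\hat T_{KP}-\int f^3\Big)^2\lesssim n^{-((8s/(1+4s))\wedge1)}.$$

We prove Theorem 2 by bounding the bias and then the variance. Write $\hat T=\hat T(a,b,c)$ and $\rho=n^{-8\sigma/(1+4\sigma)}$. The conditions (7) give
$$2^{-4\sigma c}\sim\frac{2^c}{n^2}\sim\rho,\qquad 2^{2c}\lesssim2^{a+2b},\qquad 2^{2b}\lesssim2^{a+c}. \tag{8}$$

**4.1. The bias.** By Theorem 1,
$$\int f^3-\mathbb E\hat T=\int(f^3-f_b^3)-3\int f_a(f^2-f_b^2)+3\int f_a(f^2-f_c^2).$$
Apply (2) to the first integral and (1), with $v=f_a$, to the other two. This gives
$$\int f^3-\mathbb E\hat T=\int(f-f_b)^2(f+2f_b-3f_a)+3\int f_a(f-f_c)^2. \tag{9}$$
Since $f+2f_b-3f_a=3(f-f_a)-2(f-f_b)$ and $a\le b$, (3) yields $\|f+2f_b-3f_a\|_3\lesssim2^{-\sigma a}$. Also $\|f_a\|_3^3\le M^2$ by (i). Hölder's inequality, (3) and (8) now give
$$\Big|\int f^3-\mathbb E\hat T\Big|\lesssim2^{-\sigma(a+2b)}+2^{-2\sigma c}\lesssim2^{-2\sigma c}\sim\rho^{1/2}.$$

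**4.2. The variance.** Apply Theorem 1 to the three terms of (6). Since $a\le b$,
$$\operatorname{Var}\hat T\lesssim\frac1n+\frac{2^b+2^c}{n^2}+\frac{2^{2b}+2^{a+c}}{n^3}.$$
By (8) we have $2^{2b}\lesssim2^{a+c}$, and hence $2^b\lesssim2^c$, because $a\le c$. As $n\sim2^a\le2^c$, the right-hand side is $\lesssim2^c/n^2\sim\rho$. Theorem 2 follows. $\square$

**4.3. Proof of the Corollary.** By (4), $f\in\mathcal F_s(M+1)$. By Lemma 1 of the Appendix, $\hat T_{KP}=\hat T(a,b,c)$ almost surely, with
$$(a,b,c)=\begin{cases}(j_1,j_1,j_1),& s\ge1/4,\\ (j_1,j_1,j_3),&1/12\le s<1/4,\\ (j_1,j_2,j_3),& s<1/12.\end{cases}$$
These levels satisfy (7). Indeed, $2^b\sim n$ is allowed when $1/12\le\sigma\le1/4$, and $2^c\sim n$ is allowed when $\sigma=1/4$. The remaining conditions are those of KP. So Theorem 2 applies. $\square$

## 5. Extensions

With general integral functionals in view, KP sketch an estimator of $\int gf^3$ for a known weight $g\in B^{1/2}_{\infty\infty}$. The argument above gives a complete proof for bounded weights in $B^{1/4}_{\infty\infty}$. Let $\hat T^g$ be obtained from (6) by multiplying each of the three kernels by $g_a(y)$.

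THEOREM 3. *Under the assumptions of Theorem 2, if $\|g\|_\infty\le M$ and $\|g\|_{1/4,\infty,\infty}\le M$, then*
$$\mathbb E\Big(\hat T^g-\int gf^3\Big)^2\lesssim n^{-((8s/(1+4s))\wedge1)}.$$

PROOF. The proof of the variance bound (5) applies to any kernel lying between $0$ and $MG$. Splitting $g_a$ into its positive and negative parts, we obtain $\operatorname{Var}\hat T^g\lesssim\rho$ as in Section 4.2.

Since $g_a\in V_a$, the means in (5) and the identity (9) remain valid with a factor $g_a$ in every integral. Therefore $|\int g_af^3-\mathbb E\hat T^g|\lesssim\rho^{1/2}$.

Finally, $g-g_a$ has mean zero on each cell of level $a$. By Hölder's inequality and (3),
$$\Big|\int(g-g_a)f^3\Big|=\Big|\int(g-g_a)(f^3-f_a^3)\Big|\lesssim\|g-g_a\|_\infty\|f-f_a\|_3\lesssim n^{-1/4-\sigma}.$$
This is at most $\rho^{1/2}$, because $(1+4\sigma)^2\ge16\sigma$. $\square$

## APPENDIX

We show here that the statistics of KP are combinations of triple counts. This is needed only to pass from Theorem 2 to the Corollary.

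**A.1. The wavelet statistics.** Let $\phi=1_{[0,1)}$ and $\psi=1_{[0,1/2)}-1_{[1/2,1)}$. Put $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$, and define $\psi_{jk}$ likewise. Other conventions at the endpoints matter only on an event of probability zero. For $J\le J_*$, the statistics $B^3(J)$, $M^3(J,J_*)$ and $T^3(J,J_*)$ are the U-statistics with respective kernels
$$G^B=2^{J/2}\sum_k\phi_{Jk}(x)\phi_{Jk}(y)\phi_{Jk}(z),$$
$$G^M=2^{J/2}\sum_k\phi_{Jk}(x)\sum_{(l,m)\in A_k}\psi_{lm}(y)\psi_{lm}(z),$$
$$G^T=3\sum_{j,l=J}^{J_*-1}\sum_{k,m}\psi_{jk}(x)\psi_{lm}(y)\psi_{lm}(z)\,\langle\psi_{jk},2^{l/2}\phi_{lm}\rangle .$$
Here $A_k$ is the set of pairs $(l,m)$ with $J\le l<J_*$ such that the cell of $\phi_{lm}$ is contained in that of $\phi_{Jk}$. (KP average the symmetric kernel $G^B$ over increasing triples only, which gives the same statistic.)

LEMMA 1. *For $0\le J\le J_*$,*
$$B^3(J)=U_{J,J},\qquad M^3(J,J_*)=U_{J,J_*}-U_{J,J},$$
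$$T^3(J,J_*)=U_{J_*,J_*}-U_{J,J}-3M^3(J,J_*).$$

**A.2. Proof of Lemma 1.** Directly from the definitions,
$$\sum_m\psi_{lm}(y)\psi_{lm}(z)=(K_{l+1}-K_l)(y,z).$$
The first two formulas follow, since
$$G^B=K_J(x,y)K_J(y,z),\qquad G^M=K_J(x,y)\,(K_{J_*}-K_J)(y,z).$$

In $G^T$, the inner product is the mean of $\psi_{jk}$ over the cell of $\phi_{lm}$. It vanishes if $j\ge l$. If $j<l$, it equals $\psi_{jk}(y)$ for every $y$ in that cell. Hence
$$G^T=3\sum_{l=J}^{J_*-1}(K_l-K_J)(x,y)\,(K_{l+1}-K_l)(y,z),$$
that is,
$$T^3(J,J_*)=3\sum_{l=J}^{J_*-1}(U_{l,l+1}-U_{l,l})-3M^3(J,J_*).$$
The sum telescopes to the required expression once we know that
$$3\,U_{l,l+1}=U_{l+1,l+1}+2\,U_{l,l}. \tag{10}$$

To check (10), fix three observations and average each kernel over their six orderings. If the three points are not in one cell of level $l$, all kernels vanish. If they are in the same half of such a cell, the two sides are $3\cdot2\cdot4^l$ and $4^{l+1}+2\cdot4^l$. Otherwise, exactly one of the three pairs lies in a common half, and the two sides are $3\cdot\frac13\cdot2\cdot4^l$ and $2\cdot4^l$. In each case they agree. $\square$
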